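# Varying Coefficient Model via Borrowed Knots: Exact Convergence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to fit a varying coefficient model is to segment the data by a penalized, discontinuous piece-wise linear fit, and then use the break points as the knots of a smooth spline. The knots are thus chosen for one model and used in another. We determine what this costs, assuming a fixed number of bounded predictors, an independent uniform conditioner, Gaussian errors, and a minimal segment size $n^\alpha$ with $0<\alpha<4/5$. Rates refer to integrated squared error, in probability and up to factors $n^{o(1)}$.

For coefficients with four bounded derivatives, the cubic refit has worst-case rate exactly $n^{-2/3}$ when the penalty is kept above a large multiple of $\log n$. A linear refit achieves $n^{-4/5}$, and equidistant knots achieve $n^{-8/9}$. Admitting small penalties improves the cubic rate to exactly $n^{-4/5}$, because the noise then supplies additional knots. On Hölder balls of smoothness $2\le s\le D+1$, a refit of degree $D$ beats $n^{-4/5}$ if and only if $s>7$. We also find the exact rate for every analytic coefficient vector that is not a polynomial of degree at most $D$. In each case BIC attains the rate, and no other choice of penalty in the same range improves it.

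## 1 Introduction

The accuracy of a regression spline depends on where its knots lie. Optimizing the knots of a smooth spline is difficult, since the continuity constraints tie all the pieces together. Without these constraints the pieces separate, and dynamic programming finds the best partition. It is therefore tempting to select knots with a discontinuous pilot fit and to impose smoothness afterwards.

Wang, Jiang and Liu (2022) develop this idea for the varying coefficient model (Hastie and Tibshirani, 1993),
$$y=X^T\beta(u)+\epsilon,\qquad X\in\mathbf R^p,\quad u\in[0,1].$$
They select knots by a penalized piece-wise linear likelihood, refit $\beta$ with B-splines of degree $D$, and tune the penalty by BIC. Their theorems concern the positions of the knots. We ask how accurate the final spline is.

Three lines of work come close to this question. First, splines with suitably many equidistant knots attain the optimal rate $n^{-2s/(2s+1)}$ for smoothness $s\le D+1$ (Stone, 1982; Huang, Wu and Zhou, 2004). Second, risk bounds are known when the same model is used for selection and for fitting. Boysen et al. (2009) treat jump-penalized least squares, and Shen, Han and Han (2020) prove oracle inequalities for the exact least squares spline with free knots. Third, the change point literature identifies penalties that exclude false detections (Yao, 1988; Zheng, Eckley and Fearnhead, 2019) and shows that smaller ones produce them (Verzelen et al., 2020).

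None of these results covers knots borrowed from a different model. Such borrowing also occurs, in another form, in the method of Kaishev et al. (2016). A loss is plausible, since good knots for degree $D$ follow the derivative of order $D+1$ (de Boor, 1973), whereas a linear pilot responds to the second derivative. We know of no earlier convergence rate for the estimator of Wang et al.

In this paper we find matching upper and lower exponents for it, under the assumptions of Section 2.1 and for pilots of every degree $q\le D$. Theorem 1 treats large penalties and shows that, in the worst case, a cubic refit is polynomially less accurate than a linear one. Theorem 2 treats all penalties and shows that false detections can improve the rate. Theorem 3 treats individual analytic coefficients, for which the loss under a linear pilot comes from the zeros of $\beta''$. Proofs are in the Appendix.

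## 2 Spline fitting with borrowed knots

### 2.1 Knots selection and refitting

We observe $n$ independent copies of $(X,u,y)$. Throughout, $X,u,\epsilon$ are independent, $u\sim\mathrm{Unif}(0,1)$, and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. The vector $X$ is bounded, $E(XX^T)$ is positive definite, and $p$ is fixed. Fix a spline degree $D\ge1$ and a pilot degree $0\le q\le D$, and let
$$a=\frac1{2q+3},\qquad 0<\alpha<1-a,\qquad m=\lceil n^\alpha\rceil .$$

Order the observations by $u$. A *segment* $I$ is a set of $n_I$ consecutive indices. We identify it with an interval, of length $|I|$, whose ends are $0$, $1$, or midpoints between adjacent $u_i$. It is *admissible* if $n_I\ge m$. Let $n_I\hat\sigma_I^2$ be the residual sum of squares from regressing $y$ on $(X,uX,\dots,u^qX)$ within $I$.

For $\lambda>0$, let $S_\lambda$ be any minimizer of
$$\sum_{I\in S}n_I\log\hat\sigma_I^2+\lambda|S|\log n \tag{1}$$
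over partitions $S$ into admissible segments. We call its members *cells* and write $N_\lambda=|S_\lambda|$. Let $V_\lambda$ be the space of $\mathbf R^p$-valued splines of degree $D$ and class $C^{D-1}$ with knots at the cell boundaries. The estimator $\hat\beta_\lambda$ is the least squares fit in $V_\lambda$, with residual sum of squares $\mathrm{RSS}_\lambda$. Given a range $\mathcal L$ of penalties, $\hat\lambda\in\mathcal L$ minimizes
$$\mathrm{BIC}(\lambda)=n\log(\mathrm{RSS}_\lambda/n)+p(N_\lambda+D)\log n. \tag{2}$$

For $q=1$ this is the global method of Wang et al. (2022). Their minimal segment size is printed as $n^{-\alpha}$; we read it as $n^\alpha$, in agreement with their bound of $n^{1-\alpha}$ knots. We measure accuracy by
$$R(\lambda)=\int_0^1|\hat\beta_\lambda-\beta|^2.$$

**Definition 1.** The method has *exponent* $\rho$ on a class $\mathcal F$, with penalty range $\mathcal L$, if both of the following hold.

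1. For every $\eta>0$, $\ \sup_{\beta\in\mathcal F}\mathrm{pr}\{R(\hat\lambda)>n^{-\rho+\eta}\}\to0$.
2. There is a $\beta\in\mathcal F$, not depending on $n$, such that $\mathrm{pr}\{\inf_{\lambda\in\mathcal L}R(\lambda)<n^{-\rho-\eta}\}\to0$ for every $\eta>0$.

Thus BIC attains the rate, and even a penalty chosen with knowledge of $\beta$ cannot improve it.

### 2.2 Theoretical property for Hölder coefficients

Let $\mathcal H(s,M)$, $M>0$, consist of the functions whose derivatives of order less than $s$ are bounded by $M$, and whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Put
$$j=\min(q,D-1),\qquad b=\frac{2(s-j)}{2s+1}.$$

**Theorem 1.** *Let $q+1\le s\le D+1$. There is $\Lambda_0=\Lambda_0(p,D)$ such that, for every fixed $\Lambda\ge\Lambda_0$, the exponent on $\mathcal H(s,M)$ with $\mathcal L=[\Lambda,\infty)$ is*
$$\min\Big\{b,\ \frac b{a+b}\Big\}.$$

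For $q=1$ and $D\ge2$, the obstruction is a smoothed corner. A function in $\mathcal H(s,M)$ can change its slope by about $h^{s-1}$ within a distance $h$. If $nh^{2s+1}$ is small relative to the penalty, the pilot spends only one knot there. A continuously differentiable spline cannot turn a corner at one simple knot, so its error spreads over the long cells on either side. With a smaller penalty, the noise breaks up those cells.

**Theorem 2.** *Let $q+1\le s\le D+1$. The exponent on $\mathcal H(s,M)$ with $\mathcal L=(0,\infty)$ is*
$$\max\Big\{1-a,\ \frac b{a+b}\Big\}.$$

Here $1-a$ is the optimal exponent for smoothness $q+1$, the most that the pilot is designed to exploit. The refit exceeds it exactly when $a+b>1$. For $q<D$ this means
$$s>2(q+1)^2-1.$$
In particular, for a linear pilot the exponent in Theorem 2 is $4/5$ when $s\le7$ and $10(s-1)/(12s-9)$ when $s>7$. It is always below $5/6$.

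### 2.3 Theoretical property for analytic coefficients

Suppose that $\beta$ is real analytic on $[0,1]$ and is not a polynomial of degree at most $D$. For $z\in[0,1]$ define
$$k(z)=\min\{k>q:\beta^{(k)}(z)\ne0\},\qquad l(z)=\min\{l>D:\beta^{(l)}(z)\neq0\},$$
and let
$$b_\beta=\min\Big\{\frac{2D+2}{2q+3},\ \min_{z\in[0,1]}\frac{2l(z)+1}{2k(z)+1}\Big\}.$$

**Theorem 3.** *For such a $\beta$, the exponent on $\{\beta\}$ is $b_\beta/(a+b_\beta)$, with either of the penalty ranges in Theorems 1 and 2.*

If the vector $\beta^{(q+1)}$ has no zero, this is the full spline exponent $(2D+2)/(2D+3)$. Near a zero the pilot leaves an unusually long cell, and that cell can determine the rate.

## 3 Applications to cubic splines

Table 1 evaluates Theorems 1 and 2 for $D=3$ and $s=4$, where the minimax exponent is $8/9$.

| pilot degree $q$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\lambda\ge\Lambda$ | 8/11 | 2/3 | 4/9 | 4/9 |
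| $\lambda>0$ | 8/11 | 4/5 | 6/7 | 8/9 |

*Table 1: Exponents of the cubic refit on $\mathcal H(4,M)$.*

The two rows move in opposite directions. Matching the pilot degree to the spline degree is optimal if small penalties are admitted, but with large penalties it halves the optimal exponent. Also, Theorem 1 with $q=D=1$ gives $4/5$ on the larger class $\mathcal H(2,M)$. Along the same path of large-penalty knots, a linear spline therefore has a better worst-case rate than a cubic one.

Table 2 evaluates Theorem 3 for $q=1$, $D=3$ and $p=1$.

| $\beta(u)$ | $e^u$ | $\sin2\pi u$ | $e^u-u^2$ | $(u-1/2)^4$ |
|---|---|---|---|---|
| $b_\beta$ | 8/5 | 11/7 | 9/7 | 1 |
| exponent | 8/9 | 55/62 | 45/52 | 5/6 |

*Table 2: Exponents for individual coefficients.*

Subtracting $u^2$ from $e^u$ would not change the error of a cubic spline with fixed knots. Here it creates an inflection point and slows the rate. When $p\ge2$, only common zeros of the second derivatives matter. The first simulation example of Wang et al. (2022) contains a quadratic coefficient, so under our sampling assumptions its coefficient vector has exponent $8/9$.

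## 4 Discussion

Knots that suit a discontinuous pilot need not suit a smooth spline, and a penalty large enough to suppress false knots can cost a power of $n$. The proofs suggest an inexpensive safeguard. Lemma 7 below applies to any list of admissible partitions. If the partitions by equidistant quantiles are added to the list compared by BIC, the error is at most $n^{-2s/(2s+1)+o(1)}$ on all the Hölder balls considered here.

Our results concern exponents. They do not determine logarithmic factors, constants, or behavior at moderate $n$. They also concern global knots. The predictor-specific method of Wang et al. coincides with the global one when $p=1$, but we have not analyzed it for $p\ge2$.

## Appendix: Proofs

### A.1 Preliminaries

Rescale so that $\sigma=1$. For Theorem 3 take $s=D+1$. Constants $c,C$ never depend on $n$ or $\lambda$, and they depend on $\beta$ only through $M$ unless a particular $\beta$ has been fixed. We take $n$ large. Let $\mathcal P_k$ be the $\mathbf R^p$-valued polynomials of degree at most $k$, and write
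$$\|g\|_A^2=\sum_{u_i\in A}\{X_i^Tg(u_i)\}^2,\qquad \langle\epsilon,g\rangle_A=\sum_{u_i\in A}\epsilon_iX_i^Tg(u_i),\qquad \tau=\frac{(1+\lambda)\log n}n .$$
The subscript is dropped when $A=[0,1]$. Note that $\tau\ge1/n$ and $m/n=o(n^{-a})$.

For a segment $I$, let $U_I^k$ be the squared norm of the projection of $(\epsilon_i)_{i\in I}$ on the regressors of degree at most $k$. Define
$$\Delta_I=\min_{v\in\mathcal P_q}\|\beta-v\|_I^2,\qquad Z_I=\frac{\sum_{i\in I}\epsilon_i^2-U_I^q-n_I}{\sqrt{2n_I}}.$$
Given the design, $U_I^q$ and $Z_I$ are independent, and
$$n_I\hat\sigma_I^2=n_I+\sqrt{2n_I}\,Z_I+\Delta_I+2\sqrt{\Delta_I}\,\xi_I, \tag{3}$$
where $\xi_I$ is standard normal, or zero if $\Delta_I=0$.

We work on the following events, whose probability tends to one uniformly in $\beta$.

**(E1)** Every interval $A$ with $|A|\ge m/(4n)$ contains between $n|A|/2$ and $2n|A|$ observations, and $\|v\|_A^2\asymp n\int_A|v|^2$ for $v\in\mathcal P_D$.

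**(E2)** Every segment, admissible or not, satisfies $U_I^D+\xi_I^2\le C_1\log n$ and $|\sum_{I}(\epsilon_i^2-1)|\le C_1(\sqrt{n_I\log n}+\log n)$, where $C_1=C_1(p,D)$.

For (E1), apply Bernstein's inequality to the count and to the Gram matrix in a Legendre basis, for intervals with ends in $n^{-1}\mathbf Z$. Then sandwich any other interval between two of these. For (E2), use Gaussian and chi-square tails and a union bound over at most $n^2$ segments.

We record four consequences. First, admissible segments have $|I|\ge m/(4n)$, $\hat\sigma_I^2\le C$ and $\Delta_I\le Cn|I|^{2q+3}$.

Second, a piece-wise polynomial $g$ with $k$ pieces of degree at most $D$ satisfies
$$|\langle\epsilon,g\rangle|\le(C_1k\log n)^{1/2}\|g\|. \tag{4}$$

Third, if $v$ is piece-wise in $\mathcal P_D$ on an admissible partition, then
$$n^{-1}\|v-\beta\|^2+\gamma_n\asymp\int_0^1|v-\beta|^2+\gamma_n,\qquad \gamma_n=(m/n)^{2s}\le n^{-2s/(2s+1)-c}. \tag{5}$$
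To see this, cut each piece into segments of $m$ to $2m$ observations, replace $\beta$ by a Taylor polynomial on each, and use (E1). The bound on $\gamma_n$ follows from $1-\alpha>a\ge1/(2s+1)$.

Fourth, put $F(I)=n_I\log\hat\sigma_I^2-\sum_I(\epsilon_i^2-1)$. Using $F(I)$ as the segment cost in (1) does not change the minimizers. There is $C_2=C_2(p,D)\ge1$ such that, for admissible $I$,
$$-C_2\log n\le F(I)\le2\Delta_I+C_2\log n, \tag{6}$$
$$F(I)=-U_I^q-Z_I^2+O(\sqrt{\log n})\quad\text{if }\Delta_I=O(1). \tag{7}$$
These follow from (3). The upper bound uses $\log(1+x)\le x$. The lower bound uses $\Delta_I+2\sqrt{\Delta_I}\xi_I\ge-\xi_I^2$ and $\log(1+x)\ge x-x^2$ for small $x$. For (7), expand the logarithm to second order.

We cite one theorem on splines (de Boor, 1968; DeVore and Lorentz, 1993, Chapter 5). For any knots, any degree $k\ge1$ and any continuous $g$, there is a spline $Qg$ of degree $k$ with those knots such that, on every knot interval $I$,
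$$\sup_I|g-Qg|\le C_k\inf_{v\in\mathcal P_k}\sup_W|g-v|. \tag{8}$$
The *window* $W$ consists of $I$ and up to $k$ knot intervals on each side. The constant $C_k$ does not depend on the knots.

**Lemma 1.** *Let $\beta$ be analytic on a closed interval $A_0$ and not in $\mathcal P_k$ there. Put $\omega_k(A)=|A|^{2k+3}\sup_A|\beta^{(k+1)}|^2$. For intervals $A'\subset A\subset A_0$ with $|A'|\ge|A|/(2D+1)$,*
$$\inf_{v\in\mathcal P_k}\int_A|\beta-v|^2\asymp\omega_k(A)\asymp\omega_k(A').$$

*Proof.* By compactness there is $k'$ with $\sum_{i=k+1}^{k'}|\beta^{(i)}|\ge c$ on $A_0$. At the left end $u_0$ of $A$, let
$$T=\sum_{i=k+1}^{k'}|\beta^{(i)}(u_0)||A|^i\ge c|A|^{k'}.$$
Rescale $A$ to $[0,1]$. Modulo $\mathcal P_k$, the function $\beta$ becomes a polynomial with terms of degrees $k+1,\dots,k'$ and coefficient norm of order $T$, plus a remainder. The remainder and its derivative of order $k+1$ are $O(|A|^{k'+1})=O(|A|T)$. By equivalence of norms on polynomials, all three quantities are of order $|A|T^2$ when $A$ is short. For the remaining $A$, compactness puts them between positive constants. ∎

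### A.2 The selected knots

**Lemma 2.** *If $J$ is a union of $N$ consecutive cells of $S_\lambda$ and $S'$ is an admissible partition of $J$, then*
$$N(\lambda-C_2)\le|S'|(\lambda+C_2)+\frac2{\log n}\sum_{I\in S'}\Delta_I. \tag{9}$$
*In particular, $N_\lambda\le C(1+\tau^{-a})$ for $\lambda\ge2C_2$.*

*Proof.* Replacing the cells in $J$ by $S'$ cannot decrease (1), so (6) gives (9). For the last claim, split $[0,1]$ into $k=\lceil\tau^{-a}\rceil$ segments of nearly equal size. They are admissible, and $\sum\Delta_I\le Cnk^{-2q-2}\le Cn\tau k$. ∎

**Lemma 3.** *The following hold for every $\lambda>0$ and every cell $I\in S_\lambda$. Here $\hat v_I\in\mathcal P_q$ is the pilot fit on $I$, $g=\beta-\hat v_I$, and $h=\tau^{1/(2s+1)}$.*

*(a) If $|I|\ge h$, then $\sup_I|g^{(i)}|\le Ch^{s-i}$ for all integers $0\le i<s$.*

*(b) If $\beta$ is analytic and not in $\mathcal P_q$ on a fixed closed interval $A_0$, then $\omega_q(I\cap A_0)\le C\tau$.*

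*Proof.* Let $\phi(x)=x-1-\log x\ge0$. If $I$ is split into three admissible segments $J$, then
$$\sum_J\frac{\|\hat v_J-\hat v_I\|_J^2}{\hat\sigma_I^2}+\sum_Jn_J\,\phi\Big(\frac{\hat\sigma_J^2}{\hat\sigma_I^2}\Big)=n_I\log\hat\sigma_I^2-\sum_Jn_J\log\hat\sigma_J^2\le2\lambda\log n. \tag{10}$$
The identity follows from Pythagoras' theorem, and the inequality from optimality.

Let $A\subset I$ be an interval, $G=\sup_A|g|$, and $n^{-a}\le t\le|A|$. We claim that, for each constant $C_0$,
$$\mathrm{Lip}_A(g)\le C_0G/t\quad\Longrightarrow\quad G^2t\le C\tau. \tag{11}$$
Take a subinterval of $A$ of length $\delta t$ whose closure contains a point $u_0$ with $|g(u_0)|=G$. Let $J$ consist of the observations in its middle third. Since $t\gg m/n$, both $J$ and the two remaining parts of $I$ are admissible. On $J$, the function $\hat v_J-\hat v_I$ is the least squares fit to $X^Tg+\epsilon$. Hence
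$$\|\hat v_J-\hat v_I\|_J\ge\|g(u_0)\|_J-\|g-g(u_0)\|_J-(U_J^q)^{1/2}\ge(c-CC_0\delta)G\sqrt{n_J}-C\sqrt{\log n}.$$
Fix $\delta$ small. Then (10) gives (11).

For (a), Taylor's formula and Markov's polynomial inequality on intervals of length $h$ give
$$\sup_I|g^{(i)}|\le C(Gh^{-i}+h^{s-i}),\qquad \mathrm{Lip}_I(g)\le C(G/h+h^{s-1}),$$
where $G=\sup_I|g|$. If $G\ge h^s$, then (11) applies with $t=h\ge n^{-a}$ and gives $G\le Ch^s$. Thus $G\le Ch^s$ in all cases.

For (b), take $A=I\cap A_0$. If $|A|<n^{-a}$, then $\omega_q(A)\le C/n$. Otherwise, Lemma 1 gives $\omega_q(A)\le CG^2|A|$, and therefore
$$\mathrm{Lip}_A(g)\le C\big(G/|A|+|A|^q\sup_A|\beta^{(q+1)}|\big)\le CG/|A|.$$
Apply (11) with $t=|A|$. ∎

**Lemma 4.** *For every $\lambda>0$, if all cells have length at most $H\le1$, then*
$$\min_{v\in V_\lambda}\sup|v-\beta|^2\le CH^{2j}\tau^b.$$

*Proof.* Let $d_k(g)$ be the uniform distance from $g$ to the splines of degree $k$ with the selected knots. Call a cell long if its length is at least $h$. We first show that $d_{D-j}(\beta^{(j)})\le Ch^{s-j}$.

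Suppose $q<D$, so that $j=q$. On a long cell, Lemma 3(a) shows that $\beta^{(q)}$ has oscillation $O(h^{s-q})$ and that $\beta^{(i)}=O(h^{s-i})$ for $q<i<s$. By Taylor's formula at the ends of the cell, the oscillation bound extends to its $2Dh$-neighborhood.

A window containing a long cell is covered by at most $2D+1$ such neighborhoods. On that window, $\beta^{(q)}$ is therefore within $Ch^{s-q}$ of a constant. Any other window has length $O(h)$, and there a Taylor polynomial of degree at most $D-q$ has the same accuracy. Now apply (8).

Suppose $q=D$, so that $s=D+1$ and $j=D-1$. On every cell, $\beta^{(j)}$ is within $Ch^2$ of a linear function, by Lemma 3(a) for long cells and by Taylor's formula for the others. Its broken-line interpolant thus has error $O(h^2)=O(h^{s-j})$.

Finally, apply (8) to $g$ minus an antiderivative of a best spline approximation to $g'$. This gives the standard bound $d_k(g)\le CHd_{k-1}(g')$. Using it $j$ times proves the lemma, since $h^{2(s-j)}=\tau^b$. ∎

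### A.3 Small penalties and BIC

We round segments to a grid adapted to their size, a device from the theory of scan statistics (Arias-Castro, Donoho and Huo, 2005; Walther, 2010). For admissible $I$ with $2^l\le n_I<2^{l+1}$, divide the indices $1,\dots,n$ into consecutive blocks of size $\lceil2^l/\log n\rceil$. Let $I^\circ$ be the union of the blocks contained in $I$.

In a run of consecutive admissible segments, order the segments by size, breaking ties from left to right. Call a segment a *root* if it precedes each of its neighbors in the run.

**Lemma 5.**

*(a) For admissible $I$ and $k\le D$, we have $U_I^k\le U_{I^\circ}^k+C\sqrt{\log n}$ and $Z_I^2\le Z_{I^\circ}^2+C\sqrt{\log n}$.*

*(b) Runs of $N$ segments with at most $\mu$ roots have at most $n^{(1-\alpha)\mu}(\log n)^{CN}$ distinct rounded versions.*

*(c) With probability tending to one, every admissible partition $S$ of $[0,1]$ satisfies*
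$$\sum_{I\in S}U_I^D\le(1-\alpha/2)(|S|+1)\log n.$$

*Proof.* (a) Each of the two end pieces $I'$ of $I\setminus I^\circ$ has at most $2n_I/\log n$ indices. By (E1), every $v\in\mathcal P_k$ satisfies
$$\|v\|_{I'}^2\le Cn_{I'}\sup_I|v|^2\le C\|v\|_I^2/\log n.$$
Hence $|\langle\epsilon,v\rangle_{I'}|\le C\|v\|_I$ by (E2), and $(U_I^k)^{1/2}\le(U_{I^\circ}^k)^{1/2}+C$. Also $\sum_{I'}(\epsilon_i^2-1)=O(\sqrt{n_I})$, so $|Z_I|\le|Z_{I^\circ}|+C$. Square both bounds and use (E2).

(b) Label each segment as a root, or by a neighbor that precedes it. There are at most $3^N$ labelings, and following the labels always leads to a root. A root has $O\{(n/m)\log^3n\}$ possible rounded versions. Any other segment is at least as large as the neighbor named by its label. If its scale is $2^l$, its ends therefore lie within $2^{l+2}$ indices of that neighbor's rounded version. This leaves $O(\log^3n)$ choices, including the choice of $l$.

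(c) Roots are not adjacent, so a partition into $N$ segments has at most $(N+1)/2$ of them. For a fixed rounded partition, $\sum U_{I^\circ}^D$ is conditionally chi-square with at most $p(D+1)N$ degrees of freedom. It exceeds $x$ with probability at most $C_\eta^Ne^{-(1-\eta)x/2}$. Take $x=(1-2\alpha/3)(N+1)\log n$, and choose $\eta>0$ with $(1-\eta)(1-2\alpha/3)>1-\alpha$. By (b), the union bound over all $N$ tends to zero. Part (a) removes the rounding. ∎

**Lemma 6.** *Fix $0<\lambda<1-\alpha$ and $\eta>0$, and let $\theta=1-\alpha-\lambda$. With probability tending to one, uniformly on $\mathcal H(s,M)$,*
$$\max_{I\in S_\lambda}|I|\le n^{-\theta+\eta},\qquad N_\lambda\le n^{\max(a,\theta)+\eta}.$$

*Proof.* Divide the indices into blocks of size $m$. Call a block $J$ low if $Z_J\le-x_n$, where $x_n=\{(2\lambda+\eta)\log n\}^{1/2}$. Given the design, blocks are low independently. By Cramér's moderate deviation theorem for the chi-square law, each is low with probability $n^{-\lambda-\eta/2+o(1)}$. Thus, with probability tending to one, every run of at least $n^{\lambda+\eta}/5$ blocks contains a low one.

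A cell $I$ longer than $n^{-\theta+\eta}$ then contains a low block $J$ with at least $m$ indices of $I$ on either side. Since $\Delta_J=O(1)$, (3) gives
$$\hat\sigma_J^2\le1-\{x_n-o(1)\}\sqrt{2/m},\qquad \hat\sigma_I^2\ge1-C\sqrt{(\log n)/n_I}=1-o(m^{-1/2}).$$
As $\phi(1-x)\ge x^2/2$ for $0\le x<1$, we obtain
$$m\,\phi(\hat\sigma_J^2/\hat\sigma_I^2)\ge\{x_n-o(1)\}^2>2\lambda\log n.$$
This contradicts (10) and proves the first bound.

For the second, arrange the cells in disjoint consecutive groups of four, leaving at most three cells over. At most $n^a$ groups are longer than $n^{-a}$. In each other group, all admissible segments have $\Delta=O(1)$.

One of the two middle cells of such a group precedes the other in the size order. The triple centered on that cell, viewed as a run, has only one root. Merging the triple cannot decrease (1). By (7) and Lemma 5(a), its three cells satisfy
$$\sum_{I}\big(U_{I^\circ}^q+Z_{I^\circ}^2\big)\ge2\lambda\log n-C\sqrt{\log n}. \tag{12}$$

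For a fixed rounded triple, the six summands are conditionally independent. Each exceeds $x\log n$ with probability at most $n^{-x/2+o(1)}$, for fixed $x$. Discretizing their shares of the sum shows that (12) has probability at most $n^{-\lambda+o(1)}$. By Lemma 5(b), the expected number of rounded one-root triples satisfying (12) is at most $n^{\theta+o(1)}$. Different groups give different rounded triples, so Markov's inequality completes the proof. ∎

The next lemma follows the usual model selection argument (Birgé and Massart, 2001). Lemma 5(c) is what makes the penalty in (2) sufficient even when $p=1$.

**Lemma 7.** *Let $K=\lceil n^{1/(2s+1)}\rceil$. With probability tending to one, uniformly on $\mathcal H(s,M)$, every $\lambda\in\mathcal L$ satisfies*
$$R(\hat\lambda)\le C\Big\{\min_{v\in V_\lambda}\int_0^1|v-\beta|^2+\frac{(N_\lambda+K)\log n}n\Big\}.$$
*The same holds when BIC selects from any data-dependent list of admissible partitions.*

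*Proof.* Let $\beta_0$ be a piece-wise Taylor approximation to $\beta$ on $K$ equal intervals. Then $\|\beta-\beta_0\|^2\le CK$, and $|\langle\epsilon,\beta-\beta_0\rangle|\le K\log n$ with probability tending to one.

Put $E_\lambda=\|\hat\beta_\lambda-\beta\|^2$. The function $\hat\beta_\lambda-\beta_0$ is piece-wise polynomial on some cells of $S_\lambda$ and at most $2K$ other segments. By Lemma 5(c) and (E2),
$$|\langle\epsilon,\hat\beta_\lambda-\beta_0\rangle|\le\big(\sqrt{E_\lambda}+C\sqrt K\big)\big\{(1-\alpha/2)N_\lambda\log n+CK\log n\big\}^{1/2}.$$
Hence, for a small $\eta=\eta(\alpha)>0$ and all $\lambda$,
$$\Big|\mathrm{RSS}_\lambda-\sum_i\epsilon_i^2-E_\lambda\Big|=2|\langle\epsilon,\hat\beta_\lambda-\beta\rangle|\le(1-\eta)(E_\lambda+N_\lambda\log n)+CK\log n. \tag{13}$$

Since $N_\lambda\le n/m$, this gives $\mathrm{RSS}_\lambda\ge\{1-o(1)\}n$. Also $\mathrm{RSS}_\lambda\le\sum y_i^2\le Cn$. Exponentiating $\mathrm{BIC}(\hat\lambda)/n\le\mathrm{BIC}(\lambda)/n$ therefore gives
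$$\mathrm{RSS}_{\hat\lambda}+\{1-o(1)\}N_{\hat\lambda}\log n\le\mathrm{RSS}_\lambda+CN_\lambda\log n.$$
Together with (13), this yields $E_{\hat\lambda}\le C\{E_\lambda+(N_\lambda+K)\log n\}$. By Pythagoras' theorem and (4),
$$E_\lambda\le\min_{v\in V_\lambda}\|v-\beta\|^2+CN_\lambda\log n.$$
Now apply (5). Only the admissibility of the partitions was used. ∎

### A.4 Lower bounds

Let $e_1$ be the first coordinate vector.

**Lemma 8.** *Suppose $\beta$ is analytic and not in $\mathcal P_q$ on some closed interval $A_0$. Fix $\eta>0$. With probability tending to one, simultaneously for all $\lambda>0$ with $\tau\le n^{-\eta}$,*
$$R(\lambda)+\gamma_n\ge\frac{c\,\tau^{-a}}{n\log n}.$$

*Proof.* Shrink $A_0$ so that $|\beta^{(q+1)}|\ge c$ on it. By Lemma 3(b), every cell meets $A_0$ in length at most $H=C\tau^a$. Let $\nu=\lfloor\delta/(H\log n)\rfloor$, where $\delta$ is a small constant. Then $\log^2n\le\nu\le n^a$.

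Divide the middle third of $A_0$ into $\nu$ equal intervals, and let $w_1,\dots,w_\nu$ be the tent functions of height one on them. Given the design, the variables $\zeta_l=\langle\epsilon,w_le_1\rangle$ are independent centered normals, with variances of order $n/\nu$. By Hoeffding's inequality, at least $\nu/3$ of the $|\zeta_l|$ exceed their medians, except with probability $e^{-c\nu}$. So, with probability tending to one, for all $\nu$ in the stated range the function $w=\sum_l\mathrm{sign}(\zeta_l)w_l$ satisfies
$$\langle\epsilon,we_1\rangle\ge c\sqrt{n\nu}.$$

Keep a subset of the selected knots in $A_0$ whose gaps lie between $H$ and $2H$ and which reaches within $2H$ of both ends of $A_0$. Let $B_l$ be the B-splines of degree $D$ on $[0,1]$ for this subset, normalized to sum to one. Put $v=\sum_lw(t_l)B_l$, where $t_l$ lies in the support of $B_l$.

Then $ve_1\in V_\lambda$ and $|v|\le1$. Each support either has length $O(H)$ or misses the support of $w$, so $|v-w|\le C\nu H$. As $v-w$ has $O(1/H)$ pieces, (4) gives
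$$|\langle\epsilon,(v-w)e_1\rangle|\le C\sqrt{n\nu}\,\sqrt{\nu H\log n}\le C\sqrt{\delta n\nu}.$$
For small $\delta$ we therefore have $\langle\epsilon,ve_1\rangle\ge c\sqrt{n\nu}$. The normal equations give $\langle\epsilon,ve_1\rangle\le\|\hat\beta_\lambda-\beta\|\,\|ve_1\|$. Hence $\|\hat\beta_\lambda-\beta\|^2\ge c\nu$, and (5) finishes the proof. ∎

**Lemma 9.** *There are $\Lambda_0=\Lambda_0(p,D)\ge2C_2$ and a fixed $\beta^*\in\mathcal H(s,M)$ satisfying the hypothesis of Lemma 8 such that, on (E1) and (E2),*
$$R(\lambda)\ge c\min(\tau,1)^b(\log n)^{-4j-2}\qquad\text{for all }\lambda\ge\Lambda_0.$$

*Proof. Construction.* Let $\kappa$ be a B-spline of degree $j$ with simple knots, supported in $(0,1)$. If $j=0$, use instead a step function with three jumps, supported in $(0,1)$. In either case $\kappa^{(j)}$ has $r$ jumps, with $3\le r\le D+2$. Put
$$A_k=\Big[\frac1{k+1},\frac1k\Big],\qquad \ell_k=|A_k|,\qquad h_k=2^{-k},\qquad g_k(u)=h_k^{s-j}\ell_k^j\,\kappa\Big(\frac{u-1/(k+1)}{\ell_k}\Big).$$
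We call the $r$ jump points of $g_k^{(j)}$ corners.

Let $\psi$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,j$. Let $f_k$ be the convolution of $g_k$ with $h_k^{-1}\psi(\cdot/h_k)$. For $k\ge k_0$, with $k_0\ge2$ large, the following hold.

- $f_k$ is supported inside $A_k$, and equals $g_k$ except within $h_k$ of a corner.
- Within $2h_k$ of a corner, $f_k$ differs from either adjacent polynomial piece of $g_k$ by $O(h_k^s)$.
- $\sup|f_k^{(i)}|\le C_ih_k^{s-\max(i,j)}$ for every $i$.

The last bound and the disjointness of the supports show that, for small $c_0>0$,
$$\beta^*(u)=c_0\Big\{\sum_{k\ge k_0}f_k(u)+(u-1/2)_+^{D+2}\Big\}e_1$$
belongs to $\mathcal H(s,M)$. Lemma 8 applies with $A_0=[3/4,1]$.

*Counting knots.* Given $\lambda$, choose $k$ so that
$$h_k\le\delta\min(\tau,1)^{1/(2s+1)}<2h_k,$$
where $\delta$ is a small constant. Then $k_0\le k\le C\log n$ and $h_k\gg m/n$.

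Suppose $A_k$ contains at least two knots, and let $J$ be the union of the $N$ cells contained in $A_k$. For each corner that lies in $J$ at distance more than $h_k$ from both ends, cut $J$ at the nearest midpoint between observations. This gives an admissible partition $S'$ with at most $r+1$ segments. On each of them, $\beta^*$ agrees with a polynomial of degree at most $j\le q$, except on at most two intervals of length $O(h_k)$, where the difference is $O(h_k^s)$. Hence
$$\sum_{I\in S'}\Delta_I\le Cnh_k^{2s+1}\le C\delta(1+\lambda)\log n.$$
By (9), for $\Lambda_0$ large and $\delta$ small,
$$N\le\frac{(r+1)(\lambda+C_2)+C\delta(1+\lambda)}{\lambda-C_2}<r+2.$$
In all cases, then, $A_k$ contains at most $r+2<2r$ knots. Take disjoint neighborhoods in $A_k$ of radius $c\ell_k$ around the $r$ corners. One of them contains at most one knot.

*Error at that corner.* In $L^2[-1,1]$, the function $u^j\mathbf 1_{u>0}$ has positive distance from the set of all splines of degree $D$ with at most one simple knot. Indeed, if the knot is outside $[-1/2,1/2]$, the spline is a polynomial on that interval. If it is inside, the distance is a continuous function of the knot on a compact set. It is never zero, because the spline is $C^{D-1}$, the target is not $C^j$, and $j\le D-1$.

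By scaling, every spline of degree $D$ with the selected knots is at $L^2(A_k)$ distance at least $ch_k^{s-j}\ell_k^{j+1/2}$ from $g_k$. The distance from $g_k$ to $f_k$ is $O(h_k^{s+1/2})$, which is less than half of this when $k_0$ is large. Thus $R(\lambda)\ge ch_k^{2(s-j)}\ell_k^{2j+1}$. The lemma follows because $\ell_k\ge c(\log n)^{-2}$. ∎

### A.5 Proofs of Theorems 1 and 2

Since $b\le2s/(2s+1)\le2sa$ and $s\ge q+1$, each of $b$, $1-a$ and $b/(a+b)$ is at most $2s/(2s+1)$. Thus the term $K\log n/n$ in Lemma 7 and the term $\gamma_n$ in Lemma 8 do not affect the exponents. Note also that $a+b\le1$ implies $b\le b/(a+b)\le1-a$, while $a+b>1$ reverses both inequalities.

*Upper bounds.* For $\lambda\ge\Lambda_0$ in $\mathcal L$, Lemmas 2, 4 (with $H=1$) and 7 give
$$R(\hat\lambda)\le C\{\tau^b+(\tau^{-a}+K)\log n/n\}.$$
Take $\lambda=\Lambda\max\{1,n^{1-1/(a+b)}\}$. The bound becomes $n^{-b+o(1)}$ if $a+b\le1$, and $n^{-b/(a+b)+o(1)}$ otherwise. This proves the upper bound in Theorem 1. It also proves that in Theorem 2 when $a+b>1$.

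For the remaining case of Theorem 2, take $\lambda=1-\alpha-a$. Lemma 6 gives $H\le n^{-a+\eta}$ and $N_\lambda\le n^{a+\eta}$ for any fixed $\eta>0$. Moreover,
$$2ja+b\ge\frac{2s}{2s+1}\ge1-a.$$
Lemmas 4 and 7 therefore give the exponent $1-a$.

*Lower bounds.* Take $\beta=\beta^*$. For $\lambda\ge\Lambda_0$, Lemma 9 and $\tau\ge1/n$ give $R(\lambda)\ge n^{-b-o(1)}$. We also have $R(\lambda)\ge n^{-b/(a+b)-o(1)}$, by Lemma 8 if $\tau\le n^{-1/(a+b)}$ and by Lemma 9 otherwise. Both bounds hold simultaneously in $\lambda$, which proves Theorem 1.

For $0<\lambda<\Lambda_0$, Lemma 8 gives $R(\lambda)\ge n^{-(1-a)-o(1)}$. Combining the two ranges proves Theorem 2. ∎

### A.6 Proof of Theorem 3

Write $b=b_\beta$. Since $l(z)\ge k(z)$, we have $1-a\le b\le(2D+2)a$. Hence $a+b\ge1$ and $b/(a+b)\le2s/(2s+1)$, where $s=D+1$.

*Upper bound.* Take $\lambda=\Lambda n^{1-1/(a+b)}$, so that $\tau\asymp n^{-1/(a+b)}\log n$. By Lemma 3(b), and Lemma 1 applied to the longest cell of a window, every window $W$ satisfies $\omega_q(W)\le C\tau$. In particular, the window lengths tend to zero uniformly.

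Let $\mathcal Z$ be the finite set consisting of $0$ and the zeros of $\beta^{(q+1)}$. For $u\in[0,1]$, let $z$ be a nearest point of $\mathcal Z$. Write $t=|u-z|$, $k=k(z)$ and $l=l(z)$, and let $w$ be the length of the window $W$ of the cell containing $u$. The orders of vanishing at $z$ give
$$\sup_W|\beta^{(q+1)}|\ge c(t+w)^{k-q-1},\qquad \sup_W|\beta^{(D+1)}|\le C(t+w)^{l-D-1}.$$
For the first bound, evaluate at $u$ if $t\ge w$, and otherwise at the point of $W$ farthest from $z$. Using $\omega_q(W)\le C\tau$ and (8), we obtain
$$w^{2q+3}(t+w)^{2(k-q-1)}\le C\tau,\qquad |\beta-Q\beta|^2(u)\le Cw^{2D+2}(t+w)^{2(l-D-1)}.$$

Put $h_z=\tau^{1/(2k+1)}$. The first inequality gives $w\le Ch_z$. So the points with $t\le h_z$ contribute $O(h_z^{2l+1})$ to $\int|\beta-Q\beta|^2$. For $t>h_z$, the squared error is at most $C\Psi(t)$, where
$$\Psi(t)=\{\tau t^{-2(k-q-1)}\}^{(2D+2)a}\,t^{2(l-D-1)}.$$
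The function $t\Psi(t)$ is a multiple of a power of $t$. It equals $h_z^{2l+1}$ at $t=h_z$ and $\tau^{(2D+2)a}$ at $t=1$, and both values are at most $\tau^b$. Hence $\int_{h_z}^1\Psi\le\tau^b\log n$. Summing over $\mathcal Z$ gives
$$\int_0^1|\beta-Q\beta|^2\le C\tau^b\log n.$$
Lemmas 2 and 7 now give $R(\hat\lambda)\le n^{-b/(a+b)+o(1)}$.

*Lower bound.* Let $\lambda\ge\Lambda_0$ and $\bar\tau=\min(\tau,1)$. Choose an interval $A_1$ on which $|\beta^{(D+1)}|\ge c$. Lemma 1, convexity and Lemma 2 give
$$R(\lambda)\ge c\sum_{I\in S_\lambda}|I\cap A_1|^{2D+3}\ge cN_\lambda^{-2D-2}\ge c\,\bar\tau^{(2D+2)a}.$$

Next fix $z$ minimizing $\{2l(z)+1\}/\{2k(z)+1\}$, and take an interval $A\ni z$ of length $h_z=\bar\tau^{1/(2k(z)+1)}$. If $A$ contains any cells, their union $J$ has
$$\Delta_J\le Cnh_z^{2k(z)+1}\le Cn\tau,$$
by Taylor's formula at $z$. By (9) with $S'=\{J\}$, the interval $A$ contains $O(1)$ knots. It therefore has a knot-free subinterval $A'$ of length at least $ch_z$, and Lemma 1 gives
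$$R(\lambda)\ge c\,\omega_D(A')\ge ch_z^{2l(z)+1}.$$

Thus $R(\lambda)\ge c\bar\tau^b$ for all $\lambda\ge\Lambda_0$. Use this when $\tau>n^{-1/(a+b)}$, and Lemma 8 otherwise, to obtain $R(\lambda)\ge n^{-b/(a+b)-o(1)}$. For $\lambda<\Lambda_0$, Lemma 8 gives $R(\lambda)\ge n^{-(1-a)-o(1)}$, which suffices because $1-a\le b/(a+b)$. ∎

## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory*, 51, 2402–2425.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3, 203–268.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.*, 37, 157–183.

de Boor, C. (1968). On uniform approximation by splines. *J. Approx. Theory*, 1, 219–235.

de Boor, C. (1973). Good approximation by splines with variable knots. In *Spline Functions and Approximation Theory*, 57–72. Birkhäuser.

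DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. R. Stat. Soc. B*, 55, 757–796.

Huang, J. Z., Wu, C. O. and Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statist. Sinica*, 14, 763–788.

Kaishev, V. K., Dimitrova, D. S., Haberman, S. and Verrall, R. J. (2016). Geometrically designed, variable knot regression splines. *Comput. Statist.*, 31, 1079–1105.

Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1040–1053.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2020). Optimal change-point detection and localization. arXiv:2010.11470.

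Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.*, 38, 1010–1033.

Wang, X., Jiang, B. and Liu, J. S. (2022). Varying coefficient model via adaptive spline fitting. arXiv:2201.10063.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.*, 6, 181–189.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2019). Consistency of a range of penalised cost approaches for detecting multiple changepoints. arXiv:1911.01716.
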